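# OPTIMALLY CERTIFIED TRANSFORMERS WITH 1-LIPSCHITZ AVERAGING ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Transformer made of 1-Lipschitz layers certifies its own robustness through its output margin. In One-Lipschitz Self-Attention (OLSA), the rescaling used for this purpose pushes attention towards a plain average over tokens. We ask how much of the optimal robust radius averaging can certify, and at what depth. We first prove that it can certify all of it: with the residual connection replaced by a reflection, such models approximate every permutation-equivariant 1-Lipschitz map. We then determine the cost, allowing arbitrary 1-Lipschitz feed-forward blocks of any width. For every fixed sequence length $N\ge3$, certifying a $1-\varepsilon$ fraction of the optimal radius takes $\exp(\Theta(1/\sqrt\varepsilon))$ attention layers in the worst case. For $N=2$, $O(\varepsilon^{-2})$ layers suffice. For long sequences, $N^{\Omega(1/\varepsilon)}$ layers can be necessary. These bounds follow from a characterization of depth by the factorization norm of the dual potentials of an assignment problem.

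## 1 INTRODUCTION

Constraining every layer of a network to be 1-Lipschitz gives a robustness certificate at the cost of one forward pass. Xu et al. (2023) brought this approach to Transformers. Their OLSA Transformer combines orthogonal weights, GroupSort activations, rescaled additive attention and the pooling layer $G(X)=N^{-1/2}\sum_i x_i$. They point out a tension in the design. Sharp attention requires dividing the output by a large factor, and this factor tends to one only as attention becomes uniform.

This suggests a question about the uniform endpoint: *if tokens communicate only through their average, can the certificate be tight, and how many attention layers does that take?* Ordinary universality theorems do not answer it. They may compress a sequence into a mean and then expand the result, whereas a 1-Lipschitz network can never restore a distance it has lost.

We answer both parts by following the squared distance between token $i$ of one input and token $j$ of another. Feed-forward blocks can only decrease it. An averaging layer can add a term $f_i+g_j$, where $f$ and $g$ each sum to zero. Such terms are exactly the dual variables of the problem of matching the tokens of the two inputs. Duality says that suitable values exist for each pair of inputs. Depth measures how hard it is to produce them for all pairs at once.

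**Technical contributions.**

- We prove that layerwise 1-Lipschitz Transformers with averaging attention are universal in the Frobenius norm, with no loss in the Lipschitz constant (Theorem 4.1).
- We bound the depth needed for any given task above and below by a factorization norm (Theorem 4.2).
- We show that the worst-case depth is polynomial in $1/\varepsilon$ for two tokens and $\exp(\Theta(1/\sqrt\varepsilon))$ for any fixed larger number (Theorem 5.1). For long sequences, we show that no fixed power of $N$ suffices for all $\varepsilon$ (Theorem 5.2).

## 2 RELATED WORK

**Lipschitz-constrained Models.** Kim et al. (2021) and Castin et al. (2024) estimate the Lipschitz constant of self-attention. Anil et al. (2019) introduced GroupSort and proved scalar universality under mixed norm constraints. Euclidean, vector-valued universality of feed-forward networks was recently proved by Goujon (2026) and Murari et al. (2026). This is the case $N=1$ of our setting, and we use it. The depth of feed-forward 1-Lipschitz networks has also been studied (arXiv:2612.49038). Here feed-forward depth is free, and only interaction between tokens is counted.

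**Universality on Sequences.** Without norm constraints, universality is known for Deep Sets and Transformers (Zaheer et al., 2017; Segol and Lipman, 2020; Yun et al., 2020). The closest work is Furuya et al. (2026), which we discuss in Section 4.2.

**Borrowed Techniques.** Reflection about the mean is, up to sign, the diffusion step of Grover (1996). Our construction adapts the catalyst argument of Belovs and Yolcu (2023) for quantum query algorithms. Its converse follows the pattern of Lee et al. (2011). Factorization norms (Linial and Shraibman, 2009) and reductions from matrices to polynomials (Razborov, 2003) come from communication complexity. The paths in Appendix E are inspired by the garden-hose model (Buhrman et al., 2013).

## 3 BACKGROUND

### 3.1 Certified Radius on Sequences

An input is $X=[x_1,\dots,x_N]\in\mathbb R^{N\times d}$, with mean token $\bar x$. Any position embeddings are part of the tokens. We use the Euclidean norm on tokens and the Frobenius norm on sequences.

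If a scalar function $T$ is 1-Lipschitz, its sign is constant within distance $|T(X)|$ of $X$. This is the certificate of Xu et al. for the logits $(T,-T)/\sqrt2$.

A *task* $\mathcal T$ consists of two nonempty finite sets $\mathcal X_+,\mathcal X_-$ of sequences, with all tokens in the unit ball, such that
$$\Delta^2=\min_{X\in\mathcal X_+,\,X'\in\mathcal X_-}\ \min_{\pi\in S_N}\ \sum_i\|x_i-x'_{\pi(i)}\|^2>0 .$$
The largest radius at which a permutation-invariant classifier can be correct and robust on the whole task is $\Delta/2$. We say that $T$ *certifies radius $r$* if $T\ge r$ on $\mathcal X_+$ and $T\le-r$ on $\mathcal X_-$.

### 3.2 Token-wise Maps

We use two known facts.

1. A 1-Lipschitz map from a subset of one Euclidean space to another extends to a 1-Lipschitz map on the whole space (Kirszbraun's theorem).
2. On compact sets, every such map is a uniform limit of networks whose weights have spectral norm at most one. This holds with ReLU (Goujon, 2026) and with GroupSort of group size two (Murari et al., 2026, Corollary 4.1).

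Each such weight $W$ is a product of two semi-orthogonal matrices: the isometry $x\mapsto(Wx,(I-W^\top W)^{1/2}x)$ and a coordinate projection.

### 3.3 Assignment Duality and the Factorization Norm

For an $N\times N$ matrix $E$, write $\ell_\pi(E)=\sum_iE_{i\pi(i)}$. Assignment duality states that $\ell_\pi(E)\ge0$ for all $\pi$ if and only if there are $f,g\in\mathbb R^N$, each summing to zero, with $E_{ij}+f_i+g_j\ge0$ for all $i,j$.

For a real function $K$ on a product of two finite sets, let
$$\gamma_2(K)=\min\Big\{\max_a\|\alpha(a)\|\,\max_b\|\beta(b)\|\ :\ K(a,b)=\langle\alpha(a),\beta(b)\rangle\Big\}.$$
This is a norm. Tensor products show that $\gamma_2(KK')\le\gamma_2(K)\gamma_2(K')$ for pointwise products. If $K$ depends on only one argument, then $\gamma_2(K)=\max|K|$.

## 4 AVERAGING TRANSFORMER

### 4.1 Averaging Layers

Consider an OLSA layer with $H$ heads, score scale $\alpha_1$ and tokens of norm at most $R$. Put $\beta=R/\alpha_1$. The prescribed output divisor is $\alpha_2=1+N\beta/4$. Two scores in a row differ by at most $\beta$, so the attention weights satisfy
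$$\sum_j|p_{ij}-1/N|\le\min(2,e^\beta-1)\le2\beta .$$
Hence, for every $\alpha_1$, each output token lies within $8R\sqrt H/N$ of $W^V\bar x/\alpha_2$. This motivates the following model.

**Definition 4.1** (Averaging Transformer). An *averaging layer* is a map
$$x_i\mapsto A(x_i-\bar x)+B\bar x,\qquad \|A\|_2,\|B\|_2\le1 .$$
A *reflection layer* is the special case $x_i\mapsto x_i-2\Pi\bar x$, with $\Pi$ a coordinate projection. An *encoder of depth $L$* is
$$\Phi=\phi_L\circ\mathcal A_L\circ\cdots\circ\phi_1\circ\mathcal A_1\circ\phi_0,$$
where each $\mathcal A_l$ is an averaging layer and each $\phi_l$ applies one 1-Lipschitz map to every token. Widths are unrestricted. An *averaging Transformer* is $T=\psi\circ G\circ\Phi$, with $\psi$ scalar and 1-Lipschitz.

Since $\|X\|_F^2=\sum_i\|x_i-\bar x\|^2+N\|\bar x\|^2$, averaging layers are exactly the linear, permutation-equivariant, 1-Lipschitz maps.

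**Remark.** (1) Our constructions use only reflection layers. By Section 3.2, their token-wise maps can be replaced by GroupSort networks with semi-orthogonal weights, at arbitrarily small error. Our lower bounds hold for all of Definition 4.1.

(2) The residual connection of OLSA gives the averaging layer $x_i\mapsto(x_i+W^V\bar x)/2$. These layers alone are not enough. They never increase $\sum_i\|x_i-x_i'\|$, so moving one token by $\delta$ changes $T$ by at most $\delta/\sqrt N$ at any depth.

### 4.2 Universality

**Theorem 4.1** (Universality). *Let $F:\mathbb R^{N\times d}\to\mathbb R^{N\times k}$ be permutation-equivariant and 1-Lipschitz. On every compact set, $F$ is a uniform limit of encoders whose averaging layers are all reflections.*

The proof encodes assignment potentials in a small auxiliary block of coordinates. Reflecting this block lets the next token-wise map advance a short way towards $F$ and restore the block. The block is so small that it can be omitted at the start. Details are in Appendix A.

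For example, let $T^*$ be the signed distance to the decision boundary of any permutation-invariant binary classifier, and take $F(X)_i=T^*(X)/\sqrt N$. Then $G\circ F=T^*$. The forward-pass certificate can therefore approach the true robust radius uniformly on a compact set.

**Comparison with Furuya et al. (2026).** Their theorem concerns scalar functions that are Lipschitz in a query and, for the Wasserstein-1 distance, in a context. Their proof also uses transport duality, to separate pairs of contexts. However, their lifting and readout weights are unconstrained, and the bound is imposed by intersecting the architecture with the target Lipschitz class. In Theorem 4.1 every layer is 1-Lipschitz on the whole sequence, which is what the certificate requires.

### 4.3 Depth of a Task

For $0<\varepsilon<1$, let $L_{\mathcal T}(\varepsilon)$ be the least depth that certifies radius $(1-\varepsilon)\Delta/2$.

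**Definition 4.2** (Potentials). Functions $f_i,g_j$ on $\mathcal X_+\times\mathcal X_-$ are *$\varepsilon$-potentials* if $\sum_if_i=\sum_jg_j=0$ and the slacks
$$s_{ij}=\|x_i-x'_j\|^2+f_i(X,X')+g_j(X,X')-(1-\varepsilon)^2\Delta^2/N\tag{1}$$
are all nonnegative. Let $\Gamma_{\mathcal T}(\varepsilon)$ be the least possible value of $\max_{i,j}\{\gamma_2(f_i),\gamma_2(g_j)\}$.

Potentials exist by assignment duality, even for $\varepsilon=0$.

**Theorem 4.2** (Depth and potentials). *For every task,*
$$\frac{\Gamma_{\mathcal T}(\varepsilon)}{16}-1\ \le\ L_{\mathcal T}(\varepsilon)\ \le\ 1+\frac{32N^2}{\varepsilon^2\Delta^2}\,\Gamma_{\mathcal T}(\varepsilon/2).$$

Appendix B contains the proof.

**Remark.** Write $D_{ij}=\|x_i-x_j'\|^2$. Suppose position embeddings are strong enough that $D_{ij}\ge(D_{ii}+D_{jj})/2$ always holds. Then $f_i=g_i=(N^{-1}\sum_kD_{kk}-D_{ii})/2$ gives $\Gamma_{\mathcal T}(0)\le4$, and polynomial depth suffices. The hard tasks below have several competing token matchings.

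## 5 EVALUATION OF THE WORST-CASE DEPTH

Let $L(N,\varepsilon)$ be the supremum of $L_{\mathcal T}(\varepsilon)$ over tasks of length $N$ with $\Delta\ge1$. The dimension and the number of examples are arbitrary.

### 5.1 Fixed Sequence Length

**Theorem 5.1** (Sharp depth). *We have $L(2,\varepsilon)=O(\varepsilon^{-2})$. There are absolute constants $c,\varepsilon_0>0$ and constants $C_N$ such that, for all $N\ge3$ and $0<\varepsilon\le\varepsilon_0$,*
$$\exp\big(c/\sqrt\varepsilon\big)\ \le\ L(N,\varepsilon)\ \le\ \exp\big(C_N/\sqrt\varepsilon\big).$$

For two tokens, potentials can be chosen linearly in the cost matrix. From three tokens on this is impossible, and the resulting singularity sets the rate. Appendix C constructs polynomial $\varepsilon$-potentials of degree $O_N(\varepsilon^{-1/2})$. Appendix D shows by complex analysis that no choice of potentials does better in the exponent.

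### 5.2 Long Sequences

**Theorem 5.2** (Growth with length). *For every integer $k$ with $1\le k\le\min\{1/(288\varepsilon),\,N/12\}$,*
$$L(N,\varepsilon)+1\ \ge\ \frac1{224}\Big\lfloor\frac N{12k}\Big\rfloor^{k/2}.$$

Thus $L(N,\varepsilon)\ge N^{\Omega(1/\varepsilon)}$ for small $\varepsilon$ and $N\ge\varepsilon^{-2}$. At $\varepsilon=1/(12N)$, the depth is $2^{\Omega(N)}$. In the hard task, the potentials must transmit a sign along a path whose edges are determined alternately by the two inputs (Appendix E).

## 6 CONCLUSION

Averaging is enough for a 1-Lipschitz Transformer to approach the optimal robust radius. At each fixed length $N\ge3$, the worst-case price is $\exp(\Theta(1/\sqrt\varepsilon))$ attention layers. These results concern representation at unrestricted width and do not address training. The lower bounds do not cover input-dependent attention weights. We have not optimized $C_N$, and we do not know an upper bound matching Theorem 5.2.

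## A PROOF OF THEOREM 4.1

**Lemma A.1.** *Let $\mathcal X$ be a finite set of sequences. Assign to each $X\in\mathcal X$ a target $Y=[y_i]$, a sequence $U=[u_i]$ with $\sum_iu_i=0$, and a vector $m$. Use primes for the objects assigned to $X'$. Suppose that for all $X,X'\in\mathcal X$ and all $i,j$,*
$$\|y_i-y_j'\|^2\le\|x_i-x_j'\|^2+\langle u_i-u_j',\,m-m'\rangle .\tag{2}$$
*Then, for each $L\ge1$, some encoder with $L$ reflection layers satisfies, on $\mathcal X$,*
$$\|\Phi(X)-Y\|_F^2\le\frac{\|U\|_F^2+N\|m\|^2}{4L}.$$

*Proof.* Put $z_i=(u_i-m)/2$. Its reflection is $z_i-2\bar z=(u_i+m)/2$. Reflection therefore adds $\langle u_i-u_j',m-m'\rangle$ to $\|z_i-z_j'\|^2$. Define ideal hidden tokens
$$h_i^l=\Big(\sqrt{1-l/L}\;x_i,\ \sqrt{l/L}\;y_i,\ z_i/\sqrt L\Big),\qquad 0\le l\le L .$$
Let $\tilde h_i^l$ be the result of reflecting the third block. Then
$$\|\tilde h_i^l-\tilde h_j'^{\,l}\|^2-\|h_i^{l+1}-h_j'^{\,l+1}\|^2=\frac{\|x_i-x_j'\|^2-\|y_i-y_j'\|^2+\langle u_i-u_j',m-m'\rangle}{L}\ge0 .$$
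So $\tilde h_i^l\mapsto h_i^{l+1}$, taken over all $X$ and $i$, is well defined and 1-Lipschitz. Extend it to $\phi_{l+1}$ by Kirszbraun's theorem.

These $L$ blocks, followed by projection onto the second component, form a 1-Lipschitz map that sends $[h_i^0]$ to $Y$. Take $\phi_0(x)=(x,0,0)$. The squared distance from $\phi_0(X)$ to $[h_i^0]$ is $\sum_i\|z_i\|^2/L$, which equals the stated bound. □

*Proof of the theorem.* Let $\mathcal X$ be a finite $\eta$-net of the compact set, and let $Y=F(X)$. For $X,X'\in\mathcal X$, put
$$E_{ij}=\|x_i-x_j'\|^2-\|y_i-y_j'\|^2 .$$
Comparing $X$ with each permutation of $X'$ gives $\ell_\pi(E)\ge0$, because $F$ is equivariant and 1-Lipschitz.

For each unordered pair $X\ne X'$, assignment duality gives zero-sum vectors $f^{X,X'},f^{X',X}$ with
$$E_{ij}+f_i^{X,X'}+f_j^{X',X}\ge0 .$$
For $X=X'$, the diagonal of $E$ vanishes, and transpositions give $2E_{ij}\ge0$. So we may take $f^{X,X}=0$.

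In $\mathbb R^{\mathcal X}$, assign to $X$ the vectors $u_i=(f_i^{X,X''})_{X''\in\mathcal X}$ and $m=-e_X$. Then
$$\langle u_i-u_j',m-m'\rangle=f_i^{X,X'}+f_j^{X',X},$$
so (2) holds. For large $L$, Lemma A.1 gives error at most $\eta$ on the net. Both $F$ and $\Phi$ are 1-Lipschitz, so the error is at most $3\eta$ on the compact set. □

## B PROOF OF THEOREM 4.2

**Step 1: A network gives potentials.** Let $T$ have depth $L$ and certify radius $(1-\varepsilon)\Delta/2$. Insert an averaging layer with $A=0$ and $B=I$ just before pooling. This does not change $T$.

Follow the squared distance between token $i$ of $X\in\mathcal X_+$ and token $j$ of $X'\in\mathcal X_-$. At the end, all tokens of each sequence coincide. The squared distance is then at least
$$(T(X)-T(X'))^2/N\ge(1-\varepsilon)^2\Delta^2/N .$$
Token-wise maps do not increase it. Before an averaging layer, write the two tokens as $u_i+m$ and $u_j'+m'$, where $m,m'$ are the means. With $u=u_i-u_j'$, $\mu=m-m'$ and $C=2(A^\top B-I)$,
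$$\|Au+B\mu\|^2\le\|u+\mu\|^2+\langle u_i,C\mu\rangle-\langle u_j',C\mu\rangle .$$
Sum the last two terms over the $L+1$ averaging layers to define $f_i$ and $g_j$. These are $\varepsilon$-potentials.

No layer increases distances within a sequence, so $\|u_i\|,\|u_j'\|\le2$. Let $m^0$ be the mean at the same layer on the zero input. Then $\|m-m^0\|\le\|X\|_F/\sqrt N\le1$, and likewise for $m'$. Write $\mu=(m-m^0)-(m'-m^0)$ and use $\|C\|_2\le4$. Each layer then contributes at most $16$ to $\gamma_2(f_i)$ and to $\gamma_2(g_j)$. Hence $\Gamma_{\mathcal T}(\varepsilon)\le16(L+1)$.

**Step 2: Potentials give a network.** Take optimal $\varepsilon/2$-potentials, and put $\Gamma=\Gamma_{\mathcal T}(\varepsilon/2)$. Factor each $f_i$ with both factors of norm at most $\sqrt\Gamma$, using a separate block of coordinates for each $i$. This gives
$$f_i(X,X')=\langle\alpha_i(X),\beta(X')\rangle,\qquad \sum_i\|\alpha_i\|^2\le N\Gamma,\quad\|\beta\|^2\le N\Gamma .$$
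Since $\sum_if_i=0$, subtracting the mean from the $\alpha_i$ preserves these relations. So assume $\sum_i\alpha_i=0$. In the same way, write $g_j=\langle\tilde\alpha_j(X'),\tilde\beta(X)\rangle$.

Let $y=(1-\varepsilon/2)\Delta/(2\sqrt N)$, and set
$$\begin{aligned}&y_i=y,&&u_i=(\alpha_i(X),0),&&m=(0,-\tilde\beta(X))&&\text{on }\mathcal X_+,\\&y_j'=-y,&&u_j'=(0,\tilde\alpha_j(X')),&&m'=(-\beta(X'),0)&&\text{on }\mathcal X_-.\end{aligned}$$
Within a class, both the left side of (2) and the inner product vanish. Across classes, the inner product is $f_i+g_j$, and (2) follows from (1).

By Lemma A.1, the squared error is at most $N^2\Gamma/(2L)$. This is at most $(\varepsilon\Delta/8)^2$ once $L\ge32N^2\Gamma/(\varepsilon\Delta)^2$. Since $G(Y)=\pm(1-\varepsilon/2)\Delta/2$, the model $G\circ\Phi$ certifies radius $(1-\varepsilon)\Delta/2$, with $\varepsilon\Delta/8$ to spare. □

## C PROOF OF THEOREM 5.1: UPPER BOUNDS

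For a pair of opposite examples, put $E_{ij}=(\|x_i-x_j'\|^2-\Delta^2/N)/4$. Then $\gamma_2(E_{ij})\le2$, and $E$ lies in
$$\mathcal E=\{E\in[-1,1]^{N\times N}:\ \ell_\pi(E)\ge0\text{ for all }\pi\}.$$

For $N=2$, let $f_i$ be the mean entry of $E$ minus the mean of row $i$. Define $g_j$ likewise from columns. Then $E_{ij}+f_i+g_j=\ell_\pi(E)/2\ge0$, where $\pi(i)=j$. Thus $4f,4g$ are $0$-potentials with bounded $\gamma_2$ norm, and Theorem 4.2 gives $L(2,\varepsilon)=O(\varepsilon^{-2})$.

Now fix any $N$. Below, $C$ denotes constants depending only on $N$.

**Step 1: A space of smooth functions.** Let $\lambda_1,\dots,\lambda_M$ list the affine functions $E_{ij}$ and $2\ell_\pi/N-1$. They map $\mathcal E$ into $[-1,1]$. Put $\theta(E)=(\arccos\lambda_k(E))_{k\le M}$.

Let $\mathcal W$ be the space of functions on $\mathbb R^M$ that have Lipschitz gradient and are even and $2\pi$-periodic in each variable. Let $\mathcal V=\{w\circ\theta:w\in\mathcal W\}$, a space of functions on $\mathcal E$. Write $a\preceq b$ if $b-a=w\circ\theta$ for some $w\in\mathcal W$ that is nonnegative on all of $\mathbb R^M$.

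This relation is transitive and respects addition and positive scaling. Also $E_{ij}\in\mathcal V$. Finally $\ell_\pi\succeq0$, since $\ell_\pi=\frac N2(1+\cos\theta_k)$ for some $k$.

**Step 2: If $u,v,S\in\mathcal W$ and $0\le u,v\le S$, then $uv/S\in\mathcal W$.** Here $0/0=0$.

Let the three gradients be $K$-Lipschitz, with $K>0$. A nonnegative function $w$ with $K$-Lipschitz gradient satisfies Glaeser's inequality $\|\nabla w\|^2\le2Kw$, as one sees by evaluating it at $\theta-\nabla w/K$. So all three gradients have norm at most $\sqrt{2KS}$.

Let $t>0$. As a function of $(u,v,S)$, the quotient $uv/(S+t)$ has first partials bounded by $1$ and second partials bounded by $2/(S+t)$. By the chain rule, its Hessian in $\theta$ has norm at most $3K+36K$ almost everywhere. Its gradient is therefore $39K$-Lipschitz. This property passes to the uniform limit as $t\to0$.

**Step 3: Riesz interpolation.** *If two finite families in $\mathcal V$ satisfy $a_p\preceq b_q$ for all $p,q$, then some $\varphi\in\mathcal V$ satisfies $a_p\preceq\varphi\preceq b_q$ for all $p,q$.*

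First take $p,q\in\{1,2\}$. Represent $b_q-a_p$ by a nonnegative $d_{pq}\in\mathcal W$, and put
$$S=\sum_{p,q}d_{pq},\qquad\rho_p=\frac{2d_{p1}d_{p2}}S,\qquad\sigma_q=\frac{2d_{1q}d_{2q}}S .$$
By Step 2, $\rho_p$ and $\sigma_q$ are nonnegative members of $\mathcal W$. On $\theta(\mathcal E)$ we have $d_{11}+d_{22}=d_{12}+d_{21}=S/2$, and hence $\rho_p+\sigma_q=d_{pq}$. Thus the four functions $a_p+\rho_p\circ\theta$ and $b_q-\sigma_q\circ\theta$ coincide. Take $\varphi$ to be their common value.

For larger families, induct first on the number of upper bounds and then on the number of lower bounds. At each stage, replace the bounds already handled by their interpolant. If one family is empty, a suitable constant works.

**Step 4: Smooth exact potentials.** Consider the following system in unknowns $f_i,g_j\in\mathcal V$:
$$E_{ij}+f_i+g_j\succeq0\quad\text{for all }i,j,\qquad-\sum_if_i-\sum_jg_j\succeq0 .$$
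Apply Fourier–Motzkin elimination: remove one unknown at a time by comparing each of its lower bounds with each of its upper bounds. By Step 3, a solution of the reduced system extends to the removed unknown.

Each final constraint is a nonnegative combination of the original ones in which all unknowns cancel. It therefore reads $\sum P_{ij}E_{ij}\succeq0$, where $P\ge0$ has all row and column sums equal. By Birkhoff's theorem, its left side is a nonnegative combination of the $\ell_\pi$. So it holds, and the system has a solution.

Subtract their means from $f$ and $g$. The last constraint ensures that $E_{ij}+f_i+g_j\ge0$ still holds on $\mathcal E$.

**Step 5: Polynomial potentials.** The Jackson kernel of order $n$ is an even, nonnegative trigonometric polynomial of degree at most $2n$. On $[-\pi,\pi]$ it has integral one and second moment $O(n^{-2})$.

Convolve a representative of each $f_i$ and $g_j$ with this kernel in every variable. The linear Taylor term cancels and the gradient is Lipschitz, so the uniform error is at most $C/n^2$.

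Each result is even in every variable. It is therefore a combination of at most $(2n+1)^M$ products of Chebyshev polynomials in the $\lambda_k$, with coefficients bounded by $C$. The absolute coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. After recentering, we obtain zero-sum polynomials $\hat f_i,\hat g_j$ in $E$, of degree at most $Cn$ and absolute coefficient sum at most $e^{Cn}$, with
$$E_{ij}+\hat f_i+\hat g_j\ge-C/n^2\quad\text{on }\mathcal E .$$

Choose $n=O_N(\varepsilon^{-1/2})$ with $4C/n^2\le\varepsilon/N$. Since $\Delta\ge1$, the functions $4\hat f_i,4\hat g_j$ are $\varepsilon$-potentials. Submultiplicativity of $\gamma_2$ gives $\Gamma_{\mathcal T}(\varepsilon)\le\exp(O_N(\varepsilon^{-1/2}))$. Theorem 4.2 completes the proof. □

## D PROOF OF THEOREM 5.1: LOWER BOUND

**Step 1: The task.** Let $n=\lceil1/\varepsilon\rceil$. For $a=(a^1,a^2)$ and $b=(b^1,b^2)$ in $\{\pm1\}^n\times\{\pm1\}^n$, put $t=\langle a^1,b^1\rangle/n$ and $r=\langle a^2,b^2\rangle/n$. Define quadratic forms indexed by $\mathbb Z_3$:
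$$(p_0,p_1,p_2)=(0,\ t^2,\ r^2),\qquad(q_0,q_1,q_2)=\Big(0,\ \tfrac{(t+r)^2}2,\ \tfrac{(t-r)^2}2\Big).$$
Both triples sum to $t^2+r^2$. For $i,j\in\mathbb Z_3$, let
$$E_{ij}=\frac{p_{j-i}+q_{i+j}}3-\frac{t^2+r^2}9 .$$
The permutation $i\mapsto i+k$ has $\ell_\pi(E)=p_k$, and $i\mapsto k-i$ has $\ell_\pi(E)=q_k$. These are all six permutations.

Since $\gamma_2(t),\gamma_2(r)\le1$, we have $\gamma_2(E_{ij})\le11/9<4/3$. Write $E_{ij}=\langle\alpha_{ij}(a),\beta_{ij}(b)\rangle$ with squared norms at most $4/3$, using nine orthogonal blocks. Put
$$x_i=\tfrac12\sum_j\alpha_{ij}(a),\qquad x_j'=-\tfrac12\sum_i\beta_{ij}(b).$$
These have norm at most one. Complete them to unit vectors with one extra coordinate for each class. Then $\|x_i-x_j'\|^2=2+E_{ij}/2$.

Append to every sequence $N-3$ copies of one new orthogonal unit vector. Let $\mathcal X_+$ consist of the sequences indexed by $a$, and $\mathcal X_-$ of those indexed by $b$. Matching both $x_i$ and $x_j'$ to padding costs $4$, which is no better than matching them to each other. Hence $\Delta^2=6$.

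**Step 2: The slacks.** Take optimal $\varepsilon$-potentials, and put $\Lambda=2\Gamma_{\mathcal T}(\varepsilon)+4$. By (1), $\gamma_2(s_{ij})\le\Lambda$.

Sum (1) along a permutation that fixes the padding. This gives
$$\sum_{i\in\mathbb Z_3}s_{i\pi(i)}=\ell_\pi(E)/2+\zeta,$$
where $\zeta\le12\varepsilon$ does not depend on $\pi$. The identity permutation shows that $\zeta\ge0$. Therefore, with $i,j\in\mathbb Z_3$,
$$0\le s_{ij}\le\tfrac12\min(p_{j-i},q_{i+j})+12\varepsilon,\qquad\sum_{i,j}s_{ij}\ge\tfrac12(t^2+r^2).$$

**Step 3: Reduction to polynomials.** Fix $(\tau,\rho)\in[-1,1]^2$. Draw $a$ uniformly. Obtain $b$ by multiplying its coordinates by independent signs, of mean $\tau$ in the first half and $\rho$ in the second. Let $h_{ij}(\tau,\rho)=\mathbb E\,s_{ij}(a,b)$.

For an optimal factorization $s_{ij}=\langle\alpha(a),\beta(b)\rangle$, Fourier expansion gives
$$h_{ij}(\tau,\rho)=\sum_{S_1,S_2\subseteq[n]}\tau^{|S_1|}\rho^{|S_2|}\big\langle\hat\alpha(S_1,S_2),\hat\beta(S_1,S_2)\big\rangle .$$
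By Cauchy–Schwarz and Parseval, the absolute coefficients sum to at most $\Lambda$.

The variables $t,r$ are independent, with means $\tau,\rho$ and variances at most $1/n$. So, with $\eta=13\varepsilon$, for all $v\in[-1,1]^2$,
$$0\le h_{ij}(v)\le\tfrac12\min\big(p_{j-i}(v),q_{i+j}(v)\big)+\eta,\qquad\sum_{i,j}h_{ij}(v)\ge\tfrac12\|v\|^2.\tag{3}$$

We will prove $\ln\Lambda\ge1/(4608\sqrt\eta)$. Put $\delta=1/(2\ln\Lambda)<1$. The claim is immediate if $\sqrt\eta>\delta$, so assume $\sqrt\eta\le\delta$.

**Step 4: A bound near the origin.** Fix a unit vector $v$, and let $P(z)=h_{ij}(zv)$. The function $P(z)/(z+\mathrm i\sqrt\eta)^2$ is analytic on the closed upper unit half-disc. Its modulus is at most $1$ on the diameter, by (3), and at most $\Lambda$ on the arc.

The harmonic measure of the arc is
$$\omega(z)=\frac2\pi\arg\frac{1+z}{1-z}\le2|z| .$$
The two-constants theorem bounds the modulus by $\Lambda^{\omega(z)}$. Since $P$ has real coefficients, it follows that $|P(z)|\le4e\delta^2\le11\delta^2$ on the whole disc $|z|\le\delta$.

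**Step 5: The quadratic parts.** Let $H_{ij}$ be the homogeneous quadratic part of $h_{ij}$. For $0<\xi\le\delta/2$, Cauchy's estimates give
$$\Big|H_{ij}(v)-\frac{P(\xi)+P(-\xi)-2P(0)}{2\xi^2}\Big|\le\frac{15\xi^2}{\delta^2}.$$
Choose $\xi^2=\delta\sqrt\eta/4$ and put $\kappa=8\sqrt\eta/\delta$. Then $\eta/\xi^2+15\xi^2/\delta^2\le\kappa$. By (3), for all unit $v$,
$$-\kappa\le H_{ij}(v)\le\tfrac12\min\big(p_{j-i}(v),q_{i+j}(v)\big)+\kappa,\qquad\sum_{i,j}H_{ij}(v)\ge\tfrac12-9\kappa .$$

Thus $(H_{ij}(v)+\kappa\|v\|^2)^{1/2}$ is a seminorm on $\mathbb R^2$. Each $p_k$ vanishes on a coordinate axis, and each $q_k$ vanishes on a diagonal. The seminorm is therefore at most $\sqrt{2\kappa}$ at two unit vectors $45^\circ$ apart. Every unit vector is a combination of these two with coefficients of size at most $\sqrt2$. So the seminorm is at most $4\sqrt\kappa$ on unit vectors, which means $H_{ij}(v)\le15\kappa$.

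Summing gives $135\kappa\ge\frac12-9\kappa$, so $\kappa\ge1/288$. Since $\kappa=16\sqrt\eta\ln\Lambda$, this proves the claim of Step 3. Finally, Theorem 4.2 gives $\Lambda\le32L_{\mathcal T}(\varepsilon)+36$, and the lower bound follows for small $\varepsilon$. □

## E PROOF OF THEOREM 5.2

**Step 1: A family of paths.** Let $m=\lfloor N/(12k)\rfloor$, so that $4m(2k+1)\le N\le24mk$. Take the vertices
$$(\iota,l,v,\sigma)\in\{0,1\}\times\{0,\dots,2k\}\times\mathbb Z_m\times\{\pm1\},$$
and add isolated vertices to reach $N$.

Let $a=(a_1,\dots,a_k)$ with $a_r:\mathbb Z_m\to\{\pm1\}$, and let $b\in\mathbb Z_m^k$. For all $\iota,v,\sigma$ and $1\le r\le k$, draw:

- a middle edge from $(0,0,v,\sigma)$ to $(1,0,v,\sigma)$;
- an $a$-edge from $(\iota,2r-2,v,\sigma)$ to $(\iota,2r-1,v,\sigma a_r(v))$;
- a $b$-edge from $(\iota,2r-1,v,\sigma)$ to $(\iota,2r,v+b_r,\sigma)$.

This gives $2m$ disjoint paths. The path with ends $(0,2k,v,\sigma)$ and $(1,2k,v,\sigma)$ has, at its middle edge, the sign
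$$\chi_{v,\sigma}(a,b)=\sigma\prod_{r=1}^ka_r(v-b_r-\cdots-b_k).$$
On this path set $h=\chi_{v,\sigma}/2$ where $\iota=0$, and $h=-\chi_{v,\sigma}/2$ where $\iota=1$. Set $h=0$ on isolated vertices.

**Step 2: The task.** Put $E_{ij}=h(i)-h(j)$ if the vertices $i,j$ are equal or adjacent, and $E_{ij}=1$ otherwise. Then $E_{ij}\ge h(i)-h(j)$ always. So $\ell_\pi(E)\ge0$, with equality for the identity.

We can write $1-E_{ij}=P_{ij}(a)+Q_{ij}(b)$, where $Q$ is the adjacency matrix of the $b$-edges. The matrix $P$ equals $1$ on the diagonal and on $a$-edges, $1\mp\sigma$ on middle edges, and $0$ elsewhere. Its rows have squared norm at most $6$. Define
$$x_i=(P_{i,\cdot}(a),\,e_i)/\sqrt7,\qquad x_j'=(e_j,\,Q_{\cdot,j}(b))/\sqrt7,$$
and complete these to unit vectors with one extra coordinate for each class. Letting $a$ and $b$ vary gives a task with
$$\|x_i-x_j'\|^2=(12+2E_{ij})/7,\qquad\Delta^2=12N/7 .$$

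**Step 3: Potentials must detect the middle signs.** Take optimal $\varepsilon$-potentials. By (1) and the bound on $k$,
$$\sum_is_{ii}\le24\varepsilon N/7\le2m/7 .$$
Put $w_i=f_i+2h(i)/7$. For adjacent $i,j$, we have $w_j-w_i=s_{jj}-s_{ij}\le s_{jj}$. So the values of $w$ at the two ends of a path differ by at most the sum of $s_{ii}$ along it. Multiply each difference by the sign of its path and sum over paths:
$$\frac{4m}7+\sum_{v,\sigma}\chi_{v,\sigma}\big(f_{(0,2k,v,\sigma)}-f_{(1,2k,v,\sigma)}\big)\le\frac{2m}7.\tag{4}$$

**Step 4: The signs are hard to detect.** Fix $v,\sigma$. As $b$ varies, the $m^k$ functions $a\mapsto\chi_{v,\sigma}(a,b)$ are, up to sign, distinct Fourier characters. They are therefore orthonormal. For an optimal factorization $K=\langle\alpha(a),\beta(b)\rangle$ and independent uniform $a,b$, Cauchy–Schwarz and Bessel's inequality give
$$|\mathbb E\,\chi_{v,\sigma}K|\le\max_b\|\beta(b)\|\Big(m^{-k}\sum_b\big\|\mathbb E_a\,\chi_{v,\sigma}(a,b)\alpha(a)\big\|^2\Big)^{1/2}\le\gamma_2(K)\,m^{-k/2}.$$

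Take expectations in (4) and apply this to its $4m$ terms. We obtain
$$2m/7\le4m\,\Gamma_{\mathcal T}(\varepsilon)\,m^{-k/2}.$$
Hence $\Gamma_{\mathcal T}(\varepsilon)\ge m^{k/2}/14$, and Theorem 4.2 gives $L_{\mathcal T}(\varepsilon)+1\ge m^{k/2}/224$. □
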